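# Federated Learning over Noisy Channels: A Short Convergence Proof and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much analysis does it take to show that federated averaging tolerates noise on both links? Is the known error bound the right one? Wei and Shen found that the $\mathcal O(1/T)$ rate survives when the uplink and downlink noise powers decay as $1/t^2$. We give a short, self-contained proof under the same assumptions, learning rate and noise allowances. It rests on one application of the Cauchy–Schwarz inequality to the averaged gradient step, and needs no function-value estimates, heterogeneity measure or case analysis. Our bound holds for every $T$. It implies the inequality of Wei and Shen, with their constants, once $T$ passes an explicit threshold. A one-dimensional example shows that their inequality can fail in earlier rounds, and that the threshold is optimal up to an absolute factor.

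## I. Introduction

In federated learning (FL), clients train a common model by alternating local stochastic gradient descent (SGD) with averaging at a server. The standard algorithm is FedAvg [2]. Over analog wireless links, every download and every upload is perturbed, and the designer must decide how much noise to allow in each round.

The main theorem of Wei and Shen [1, Theorem 1] addresses this question for smooth, strongly convex losses. It says that a signal-to-noise ratio (SNR) growing as $t^2$ preserves the $\mathcal O(1/T)$ rate. Their proof tracks four virtual sequences through four cases. It also imports, without proof, a one-step estimate from the noiseless theory.

Our goal is a simpler proof that includes the one-step estimate. One qualification is unavoidable. If the gradient bound in [1] is imposed on all of $\mathbb R^d$, it contradicts strong convexity and the theorem is vacuous. If it is imposed along the iterates, as is customary, the inequality printed in [1] is false for some $N$ and $T$, where $N$ is the number of clients. We therefore prove the theorem with a necessary $\mathcal O(N/T^2)$ correction, and determine when the correction can be dropped.

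Our contributions are as follows.

- **A short proof.** We split the gradient step into a linear part and a Lipschitz remainder. The one-step estimate then follows from Cauchy–Schwarz, and a single recursion gives the theorem, with a smaller coefficient of $1/T$ than in [1].
- **A matching example.** Both the correction and the threshold for dropping it are optimal up to absolute factors.
- **The other settings of [1].** Partial participation and model differential transmission change only the final step of each round.

Section II reviews earlier work, and Section III fixes the model. Section IV states the results, Section V draws a design consequence, and Section VI concludes. Proofs are in the appendices. Appendix A contains the entire proof of the main theorem.

## II. Related Works

**Convergence of FedAvg.** Stich [4] and Li et al. [5], building on perturbed iterate analysis [3], follow the average of the local models and bound their spread around it. We keep these two ideas. The constants in [1] come from [5]. Qu et al. [7] have already shown, without channel noise, that the heterogeneity term of [5] can be removed and that local drift costs only $\mathcal O(1/T^2)$.

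The shortest treatments of the one-step estimate that we know are those of Khaled et al. [6] and Wang et al. [8], and recursions of this type remain the starting point of current work [9]. These arguments pass through function values. In [6], for example, one expands a squared distance, bounds the averaged gradient in one lemma and the inner product in another, and cancels the resulting optimality gaps. Our Lemma 1 replaces all of these steps.

**Operator methods.** Writing a gradient step as a combination of the identity and a Lipschitz map is classical. The closest use in FL that we know is by Malinovsky et al. [10]. For deterministic contractive operators, they prove convergence to a shifted fixed point and then bound the shift. We apply the splitting directly to the average of the clients, so no shifted point is needed.

**FL with noisy communications.** Amiri et al. [12] analyze a noisy downlink with a perfect uplink. Upadhyay and Hashemi [13] treat both links for nonconvex losses, and their upper bounds single out the downlink as the more harmful one. Our example confirms such an asymmetry in the setting of [1]. It borrows from [14], [15] the idea that a piecewise quadratic loss turns centered noise into bias.

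## III. System Model for Learning and Noisy Communication

### A. FL Problem Formulation

There are $N$ equally weighted clients with differentiable losses $F_k:\mathbb R^d\to\mathbb R$. Let $w^*$ minimize $F=\frac1N\sum_kF_k$. The losses may be arbitrarily different. The heterogeneity measure $\Gamma=F(w^*)-\frac1N\sum_k\min F_k\ge0$ is needed only to quote the bound of [1].

### B. FL over Noisy Uplink and Downlink Channels

Starting from a fixed $w_0$, round $t=1,2,\dots$ has four steps.

**(1) Download.** Client $k$ receives $x_0^k=w_{t-1}+e_t^k$.

**(2) Local computation.** It performs $E$ steps of SGD on fresh mini-batches:
$$x_{\tau+1}^k=x_\tau^k-\eta_t\nabla F_k(x_\tau^k,\xi_\tau^k),\qquad 0\le\tau<E .$$
We suppress the round index on $x$ and $\xi$.

**(3) Upload.** The server receives $x_E^k+n_t^k$.

**(4) Aggregation.** The server sets $w_t=\frac1N\sum_k(x_E^k+n_t^k)$.

As in [1], the mini-batches and channel noises are independent. The noises are centered, with $\mathbb E\|e_t^k\|^2=d\zeta_{t,k}^2$ and $\mathbb E\|n_t^k\|^2=d\sigma_{t,k}^2$. The total noise powers are $\zeta_t^2=\sum_k\zeta_{t,k}^2$ and $\sigma_t^2=\sum_k\sigma_{t,k}^2$. The normalization of the model in [1] serves only to convert these powers into SNRs, so we work with the powers directly.

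## IV. Convergence Analysis of FL over Noisy Channels

### A. Model Transmission with Full Participation

**Assumption 1.** The following hold for every client $k$.

1. *Smoothness:* $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.
2. *Strong convexity:* $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$, where $\mu>0$.
3. *Unbiased gradients with bounded variance:* $\mathbb E\nabla F_k(w,\xi)=\nabla F_k(w)$ and $\mathbb E\|\nabla F_k(w,\xi)-\nabla F_k(w)\|^2\le\delta_k^2$.
4. *Bounded gradients:* $\mathbb E\|\nabla F_k(x_\tau^k,\xi_\tau^k)\|^2\le H^2$ at every local step.

Item 4 is stated along the iterates, as in [5], [7]. This is weaker than a bound on all of $\mathbb R^d$, which no strongly convex loss satisfies (see [6]).

**Theorem 1.** *Let $\phi=L/\mu$, $\gamma=\max\{8\phi,E\}$ and $\eta_t=2/(\mu(\gamma+t))$. Suppose that Assumption 1 holds and that*
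$$\sigma_t^2\le\frac{4N^2}{\mu^2(\gamma+t-1)^2},\qquad \zeta_t^2\le\frac{4N^2}{\mu^2(\gamma+t)(\gamma+t-2)}.\tag{1}$$
*Put $\delta^2=\sum_k\delta_k^2/N^2$ and $M=(E-1)^2H^2+(N-1)d$. Then, for every $T\ge0$,*
$$\mathbb E\|w_T-w^*\|^2\le\frac{\gamma^2\|w_0-w^*\|^2}{(T+\gamma)^2}+\frac{2(\delta^2+3d)}{\mu^2(T+\gamma)}+\frac{4(\phi-1)M}{\mu^2(T+\gamma)^2}.\tag{2}$$
*In particular, whenever $T+\gamma\ge T_0:=2(\phi-1)(N-1)$,*
$$\mathbb E\|w_T-w^*\|^2\le\frac{8L+\mu E}{\mu(T+\gamma)}\|w_0-w^*\|^2+\frac{4D}{\mu^2(T+\gamma)},\tag{3}$$
*where $D=\delta^2+6L\Gamma+8(E-1)^2H^2+2d$. For all other $T$, (3) holds after adding $4(\phi-1)(N-1)d/(\mu^2(T+\gamma)^2)$ to its right side.*

Inequality (3) is the one asserted for all $T$ in [1, Theorem 1]. The threshold is met automatically if $N\le5$ or $L=\mu$. The next result, proved in Appendix B, shows that it cannot be removed in general.

**Proposition 1.** *For every $\phi\ge2$ and every $N$, there is an instance satisfying the hypotheses of Theorem 1, with $d=E=\mu=1$, $\delta=\Gamma=0$ and $w_0=w^*$, such that*
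$$\mathbb E\|w_T-w^*\|^2\ge\frac{(\phi-1)N}{4(T+\gamma)^2}\qquad\text{for all }T\ge\gamma .$$
*For this instance, (3) fails whenever $2\gamma\le T+\gamma<(\phi-1)N/32$.*

**Remark 1.** Take $\phi=2$, $N=2000$ and $T=16$. The error in Proposition 1 exceeds $0.48$, whereas the right side of (3) is $0.25$. In general, the lower bound is within a factor of $16$ of the correction in Theorem 1.

**Remark 2.** The gap in [1] is in its Lemma 1. That estimate comes from a setting in which all clients begin a round at the same point. Under independent downlink noise, they begin with mean squared spread $(N-1)d\zeta_t^2/N^2$. This spread is the source of the term $(N-1)d$ in $M$. Without downlink noise the term is absent, and our proof gives (3) for every $T$.

**Remark 3.** The main conclusion of [1] stands. Policy (1) gives the $\mathcal O(1/T)$ rate for every $N$, and the channel's contribution to the leading coefficient does not depend on $N$. By (2), that coefficient needs neither $\Gamma$ nor $H$.

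### B. Model Transmission with Partial Participation

Now each round uses an independent, uniformly random set $\mathcal S_t$ of $K$ out of $N\ge2$ clients, and the server averages over $\mathcal S_t$. Following [1], take $\sigma_{t,k}^2=\bar\sigma_t^2$ and $\zeta_{t,k}^2=\bar\zeta_t^2$. Let $\rho=(N-K)/(K(N-1))$. The next two theorems keep Assumption 1 and the learning rate of Theorem 1, and are proved in Appendix C.

**Theorem 2.** *Suppose that*
$$\bar\sigma_t^2\le\frac{4K}{\mu^2(\gamma+t-1)^2},\qquad\bar\zeta_t^2\le\frac{4N}{\mu^2(\gamma+t)(\gamma+t-2)}.\tag{4}$$
*Then (2) holds with $3d$ replaced by $3dN/K+2\rho E^2H^2$.*

**Remark 4.** The factor $N/K$ appears because the server averages only $K$ downlink noises. It is missing from [1, Theorem 2], which asserts (3) with $D+4\rho E^2H^2$ in place of $D$. To see that a change is needed, take $d=E=K=1$, $N=2500$, $F_k(w)=w^2/2$, exact gradients and $w_0=0$. Let the only noise be independent random signs on the downlink in round $92$. Then (4) holds and $H=1$. The asserted bound at $T=92$ is $0.24$, but $w_{92}^2=0.98^2$.

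### C. Model Differential Transmission

Here client $k$ uploads $u^k=x_E^k-x_0^k$, and the server sets $w_t=w_{t-1}+\frac1K\sum_{k\in\mathcal S_t}(u^k+n_t^k)$.

**Theorem 3.** *Suppose that the downlink satisfies (4) and that the uplink has constant SNR $\nu$, meaning $\mathbb E\|n_t^k\|^2=\mathbb E\|u^k\|^2/\nu$. Then (2) holds with $3d$ replaced by*
$$d+2(E-1)^2H^2+\Big(\rho+\frac1{K\nu}\Big)E^2H^2 .$$

For $T+\gamma\ge T_0$, this implies the bound of [1, Theorem 3], under a weaker downlink requirement.

## V. Communication Design Example

To guarantee (3) from the first round, it is enough to raise the broadcast power during an initial phase.

**Corollary 1.** *In each round with $\gamma+t<T_0$, multiply the downlink allowance in (1) by $(\gamma+t)/T_0$. Then (3) holds for every $T$.*

The required downlink SNR is now of order $(\gamma+t)\max\{\gamma+t,T_0\}$. It starts higher, grows linearly, and then joins the quadratic schedule of [1]. The uplink schedule is unchanged.

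## VI. Conclusion

The $t^2$ SNR law for FedAvg follows from a Cauchy–Schwarz estimate for the averaged step and a direct bound on the spread of the clients. The argument also accounts for the spread created by the downlink. Under full participation, its cost is of order $(\phi-1)Nd/(\mu^2T^2)$, and this order is attained.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Translate coordinates so that $w^*=0$, and let a bar denote the average over all $N$ clients. Put $c=(L+\mu)/2$ and $\ell=(L-\mu)/2$. Items 1 and 2 of Assumption 1 enter only through the textbook fact that
$$x\mapsto cx-\nabla F_k(x)\quad\text{is $\ell$-Lipschitz}.\tag{5}$$
This is a rearrangement of [11, Theorem 2.1.12]. To see it directly, note that for $F_k\in C^2$ the Jacobian $cI-\nabla^2F_k$ is symmetric with eigenvalues in $[-\ell,\ell]$. The general case follows by mollification, which preserves items 1 and 2.

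### B. Lemma and proof

**Lemma 1.** *Let $0<\eta\le1/L$ and $q=1-\eta\mu$. For any $x^1,\dots,x^N\in\mathbb R^d$, with spread $V=\frac1N\sum_k\|x^k-\bar x\|^2$,*
$$\Big\|\bar x-\frac\eta N\sum_k\nabla F_k(x^k)\Big\|^2\le q^2\|\bar x\|^2+q\eta\ell V .$$

*Proof.* Since $\sum_k\nabla F_k(0)=0$, the vector on the left equals
$$(1-\eta c)\bar x+\frac\eta N\sum_k\big[cx^k-\nabla F_k(x^k)+\nabla F_k(0)\big].$$
By (5), its norm is at most $(1-\eta c)\|\bar x\|+\frac{\eta\ell}N\sum_k\|x^k\|$. These weights are nonnegative and sum to $q$. By Cauchy–Schwarz, the squared norm is therefore at most
$$q\Big[(1-\eta c)\|\bar x\|^2+\frac{\eta\ell}N\sum_k\|x^k\|^2\Big].$$
Substituting $\frac1N\sum_k\|x^k\|^2=\|\bar x\|^2+V$ gives the claim. ∎

### C. Proof of Theorem

Fix a round $t\ge1$, and write $s=\gamma+t\ge9$, $\eta=\eta_t\le1/(4L)$ and $q=1-\eta\mu=1-2/s$. Define
$$\Delta_t=\mathbb E\|w_t\|^2,\qquad r_\tau=\mathbb E\|\bar x_\tau\|^2,\qquad V_\tau=\frac1N\sum_k\mathbb E\|x_\tau^k-\bar x_\tau\|^2 .$$

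**The channels.** Let $z=\mathbb E\|\bar e_t\|^2=d\zeta_t^2/N^2$. By (1), $qz\le d\eta^2$. Likewise $\mathbb E\|\bar n_t\|^2\le d\eta^2s^2/(s-1)^2\le U\eta^2$, where $U=2d$. The noises are centered and independent of the past, so
$$r_0=\Delta_{t-1}+z,\qquad\Delta_t\le r_E+U\eta^2.\tag{6}$$

**The local steps.** The vector $x_\tau^k-\bar x_0$ is $e_t^k-\bar e_t$ plus $\tau$ SGD steps, and $\frac1N\sum_k\mathbb E\|e_t^k-\bar e_t\|^2=(N-1)z$. Since the mean minimizes the average squared distance,
$$V_\tau\le\frac1N\sum_k\mathbb E\|x_\tau^k-\bar x_0\|^2\le2(N-1)z+2\tau^2\eta^2H^2.\tag{7}$$
Thus $qV_\tau\le2\eta^2M$ for $\tau<E$. Given the current local models, the gradient errors are centered and independent, so they add at most $\eta^2\delta^2$ to the second moment of the average. Lemma 1 now gives
$$r_{\tau+1}\le q^2r_\tau+\eta^2\big[\delta^2+\eta(L-\mu)M\big].\tag{8}$$

**The induction.** The right side of (2) at time $t$ is
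$$B_t=\frac{\gamma^2\Delta_0}{(\gamma+t)^2}+\frac{\eta_t}\mu\big[\delta^2+d+U+\eta_t(L-\mu)M\big].$$
This is a nonnegative combination of $1/s$ and $1/s^2$, and $q\le(1-1/s)^2$. Hence $qB_{t-1}\le B_t\le B_{t-1}$.

Clearly $\Delta_0\le B_0$. Suppose that $\Delta_{t-1}\le B_{t-1}$, so that $r_0\le B_{t-1}+z$. Whenever $r_\tau\le B_{t-1}+z$ with $\tau<E$, (8) yields
$$r_{\tau+1}\le(1-\eta\mu)B_t+\eta^2\big[\delta^2+d+\eta(L-\mu)M\big]\le B_t-U\eta^2.\tag{9}$$
The right side is again at most $B_{t-1}+z$, so (9) holds throughout the round. By (6), $\Delta_t\le B_t$. This proves (2).

**Comparison with (3).** We have $\gamma^2/(T+\gamma)\le8\phi+E$, which handles the initial error. The other two terms of (2), multiplied by $\mu^2(T+\gamma)$, total at most
$$2\delta^2+6d+\tfrac12(E-1)^2H^2+\frac{2dT_0}{T+\gamma},\tag{10}$$
because $\gamma\ge8\phi$. The first three summands total at most $4D-2d$. The last gives the stated correction, and is at most $2d$ when $T+\gamma\ge T_0$. ∎

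**Remark 5.** The theorem in [1] counts rounds, as we do, but its appendix counts SGD steps. The proof above also covers the version in which the learning rate and (1) are indexed by steps. If the current round began at step $t'$ and $s'=\gamma+t'$, then $E\le\gamma$ gives $s\le2s'-2$. Hence $\eta_{t'}\le2\eta_t$ and $s(s-2)\le4s'(s'-2)$, so (8) holds with $4M$ in place of $M$. Applying (9) once per step gives (2) with $4M$, and gives (3) for $T+\gamma\ge4T_0$. Proposition 1 has $E=1$, so it applies under either convention.

## Appendix B: Proof of Proposition 1

Let $w_+=\max\{w,0\}$, and give every client the loss
$$F_k(w)=\tfrac12w^2+\tfrac12(\phi-1)w_+^2 .$$
Use exact gradients, no uplink noise and $w_0=w^*=0$. Then $\mu=1$, $L=\phi$, $\gamma=8\phi$ and $D=2$.

Put $A=\sqrt{(\phi-1)N}$. Let $e_t^k$ equal $A\eta_t$ with probability $1/\phi$, and $-A\eta_t/(\phi-1)$ otherwise. This noise is centered and has variance $N\eta_t^2$. Hence $\zeta_t^2=N^2\eta_t^2$, which satisfies (1).

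We have $|e_t^k|\le A\eta_t$ and $|x-\eta_tF_k'(x)|\le(1-\eta_t)|x|$, so $|w_t|\le A$ by induction. All gradients are therefore evaluated in $[-2A,2A]$, and Assumption 1 holds with $H=2\phi A$.

Let $m_t=-\mathbb Ew_t$ and $s=\gamma+t$. Using $\phi-1\ge\phi/2$ and then restricting to the event $e_t^1>0$, we obtain
$$(\phi-1)\,\mathbb E(w_{t-1}+e_t^1)_+\ge\tfrac12(A\eta_t-m_{t-1}).$$
Since $\eta_t=2/s$, it follows that
$$m_t=(1-\eta_t)m_{t-1}+\eta_t(\phi-1)\,\mathbb E(w_{t-1}+e_t^1)_+\ge\Big(1-\frac3s\Big)m_{t-1}+\frac{2A}{s^2}.$$
Thus $y_t=s(s-1)(s-2)m_t$ satisfies $y_0=0$ and $y_t\ge y_{t-1}+2A(s-3)$. Summing gives
$$y_T\ge AT(T+2\gamma-5)\ge AT(T+\gamma),$$
so $m_T\ge AT/(T+\gamma)^2$. For $T\ge\gamma$, we conclude that
$$\mathbb Ew_T^2\ge m_T^2\ge\frac{A^2}{4(T+\gamma)^2}.$$
The right side of (3) is $8/(T+\gamma)$, which is smaller when $T+\gamma<A^2/32$. ∎

## Appendix C: Proofs of Theorems 2 and 3 and Corollary 1

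As in [1], [5], let all $N$ clients download and compute, and draw $\mathcal S_t$ afterwards. This changes neither the law of $w_t$ nor that of any client's local run. The downlink condition in (4) is the one in (1), so (7) and (8) remain valid. The induction in Appendix A works for any constant $U\ge0$. It therefore suffices to prove $\Delta_t\le r_E+U\eta^2$ for a suitable $U$, which gives (2) with $d+U$ in place of $3d$.

We use the classical formula for sampling without replacement [16, Lemma 1]. The mean of a uniformly random $K$-subset of $N$ fixed vectors is unbiased for their overall mean, and its variance is $\rho$ times their spread.

*Proof of Theorem 2.* By the sampling formula, (4), (7) and $z\le\frac97d\eta^2$,
$$\Delta_t=r_E+\rho V_E+\frac{d\bar\sigma_t^2}K\le r_E+\eta^2\Big[\frac{3d(N-K)}K+2\rho E^2H^2+2d\Big].$$
Take $U$ to be the bracket. ∎

*Proof of Theorem 3.* Since $\mathbb E\|u^k\|^2\le\eta^2E^2H^2$, the sampling formula gives
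$$\Delta_t\le\mathbb E\|w_{t-1}+\bar u\|^2+\Big(\rho+\frac1{K\nu}\Big)\eta^2E^2H^2 .$$
From $\bar x_E=w_{t-1}+\bar u+\bar e_t$ we get
$$\mathbb E\|w_{t-1}+\bar u\|^2=r_E-z-2\,\mathbb E\langle\bar u,\bar e_t\rangle .$$
By (5), each $\nabla F_k$ is $L$-Lipschitz. By independence, the first local step contributes to $-2\,\mathbb E\langle\bar u,\bar e_t\rangle$ the amount
$$\frac{2\eta}{N^2}\sum_k\mathbb E\big\langle\nabla F_k(w_{t-1}+e_t^k)-\nabla F_k(w_{t-1}),\,e_t^k\big\rangle\le2\eta Lz\le\frac z2 .$$
The remaining steps contribute at most $2\eta(E-1)H\sqrt z\le z/2+2\eta^2(E-1)^2H^2$. We may therefore take
$$U=2(E-1)^2H^2+\Big(\rho+\frac1{K\nu}\Big)E^2H^2 .\qquad∎$$

*Proof of Corollary 1.* The downlink's share of the bracket in (8) is $\eta(L-\mu)(N-1)d=dT_0/s$. The modified allowance reduces this to at most $d$ in every round. Hence (2) holds with $\delta^2+d$ in place of $\delta^2$ and with $M=(E-1)^2H^2$. Expression (10) becomes $2\delta^2+8d+\frac12(E-1)^2H^2$, which is at most $4D$. ∎
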